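\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

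\begin{document}

\title{A Single-Round Convergence Proof for Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), devices train a common model by combining local stochastic gradient steps with averaging over unreliable links. Zhai, Yuan, Wang, and Li bound the ergodic gradient norm of this process in terms of one eigenvalue of the expected squared mixing matrix. Existing proofs of such bounds follow the consensus error through time, either by expanding products of mixing matrices or by deriving and solving a recursion. In this paper, we examine only one round, chosen uniformly at random. At that round, the triangle inequality bounds the root-mean-square consensus error by a fraction of itself plus a constant. The usual descent step for stochastic gradient descent then completes the proof. No recursion is solved, no series is summed, and no auxiliary parameter is tuned. The resulting bound implies the theorem of Zhai et al.\ with its exact constants. For $M$ devices, it also admits learning rates $6\sqrt{M}$ times as large and removes a factor of $M$ from the network term.
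\end{abstract}

\section{Introduction}
Decentralized federated learning (DFL) lets edge devices learn from their combined data without a parameter server. Every device keeps its own model, improves it by stochastic gradient descent (SGD), and averages it with the models received over device-to-device links. Since this averaging is incomplete, the devices compute their gradients at different points. Their disagreement, called the consensus error, is the main quantity that a convergence proof has to control.

For nonconvex losses and a fixed network, Lian et al.~\cite{lian} control this error by expanding it as a sum over all past gradients. Ye, Liang, and Li~\cite{ye} study unreliable links, with lost data replaced by the receiver's own parameters. Zhai et al.~\cite{zhai} carry the expansion of~\cite{lian} over to random link failures. Their main theorem~\cite[Theorem~1]{zhai} is the basis of their design of aggregation weights. The simplest earlier approach known to us appears, in closely related settings, in~\cite{koloskova,lebars,liwai}. It derives a recursion for the squared consensus error by Young's inequality, solves the recursion, and inserts the solution into a descent lemma. More recent work refines the dependence on the spectrum~\cite{takezawa} or constructs Lyapunov functions for gradient tracking~\cite{alghunaim}.

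In this paper, we prove the theorem of~\cite{zhai} with neither the expansion nor the recursion. Let $d$ be the root-mean-square consensus error at a uniformly random round. The devices start in agreement, so the error after that round is at least $d$. The triangle inequality bounds the same error from above, which gives
\begin{equation}\label{eq:idea}
d\le\sqrt{\rho}\,d+\lambda(\beta+\omega d+\alpha).
\end{equation}
Here $\rho$ is the mixing rate, $\lambda$ is the learning rate, $\omega$ is the smoothness constant, and $\alpha$ and $\beta$ measure gradient noise and data heterogeneity. This linear inequality in one unknown takes the place of the consensus analysis.

The tools are not new. A random round is the device by which Ghadimi and Lan~\cite{ghadimi} select the output of nonconvex SGD. Our descent step is theirs, with a bias term as in~\cite{lian}. The mean-square contraction of random averaging is from~\cite{boyd}. Bounding a norm of a whole trajectory in terms of itself is the small-gain idea used for gradient tracking in~\cite{xu,nedic}, and summing an unsquared consensus inequality over time is also known; see, e.g.,~\cite{chen}. Our contribution is to take a single $L^2$ norm over rounds, devices, samples, and link failures \emph{before} making any estimate. The assumptions bound each error term directly in this norm, and it is also the norm that the descent step needs.

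Section~\ref{sec:model} sets up the learning process. Section~\ref{sec:analysis} states our bound and deduces the theorem of~\cite{zhai}. Section~\ref{sec:discussion} compares the proof with earlier ones, and Section~\ref{sec:conclusions} concludes. The bound itself is proved in Appendix~\ref{app:proof}.

\textit{Notations:} Vectors and matrices are set in bold, $[M]=\{1,\dots,M\}$, and $\one$ is the all-ones vector. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $\lambda_1(\cdot)\ge\dots\ge\lambda_M(\cdot)$ for the eigenvalues of a symmetric matrix. A matrix $\mZ\in\mathbb{R}^{D\times M}$ has columns $\mathbf{z}_i$ and column average $\bar{\mathbf{z}}=\mZ\one/M$. With the orthogonal projection $\mQ=\mI-\one\one^\T/M$, the columns of $\mZ\mQ$ are $\mathbf{z}_i-\bar{\mathbf{z}}$. For random $\mZ$, we put
\[
\rms{\mZ}=\big(\E\norm{\mZ}^2/M\big)^{1/2}.
\]
This is an $L^2$ norm, and $\rms{\mZ\mQ}\le\rms{\mZ}$.

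\section{System Model}\label{sec:model}
We use the model of~\cite{zhai}. A network of $M\ge2$ devices minimizes
\begin{equation}
f(\xx)=\frac1M\sum_{i=1}^M f_i(\xx),\qquad
f_i(\xx)=\E_{\xi_i\sim\mathcal{D}_i}F(\xx,\xi_i),
\end{equation}
over $\xx\in\mathbb{R}^D$, where $\mathcal{D}_i$ is the data distribution of device $i$ and $f^*=\inf f$ is finite. Given aggregation weights $\mW=[w_{ij}]$ and a learning rate $\lambda>0$, round $t$ has three steps.
\begin{itemize}
\item \textit{Local computation}: Device $i$ draws $\xi_i^{(t)}\sim\mathcal{D}_i$ and evaluates $\nabla F(\xx_i^{(t)},\xi_i^{(t)})$, an unbiased estimate of $\nabla f_i(\xx_i^{(t)})$.
\item \textit{Model exchange}: The link between devices $i\ne j$ works with probability $p_{ij}$. With $s_{ij}^{(t)}\in\{0,1\}$ indicating success, device $i$ forms
\[
\xx_i^{(t+\frac12)}=\xx_i^{(t)}+\sum_{j\ne i}w_{ij}s_{ij}^{(t)}\big(\xx_j^{(t)}-\xx_i^{(t)}\big).
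\]
\item \textit{Local update}: Device $i$ sets
\[
\xx_i^{(t+1)}=\xx_i^{(t+\frac12)}-\lambda\nabla F(\xx_i^{(t)},\xi_i^{(t)}).
\]
\end{itemize}
Arranging the models and the stochastic gradients as columns gives
\begin{equation}\label{eq:update}
\mX^{(t+1)}=\mX^{(t)}\widehat{\mW}^{(t)}-\lambda\,\partial F(\mX^{(t)},\boldsymbol{\xi}^{(t)}),
\end{equation}
where column $i$ of the mixing matrix $\widehat{\mW}^{(t)}$ holds the coefficients used by device $i$ in the exchange step.

Two conventions are used in the proof in~\cite{zhai} without being listed among its assumptions, and we adopt both. First, the $M$ samples of a round are independent of each other and of the link states, and all draws of a round are independent of the past. Second, the devices start from a common model $\bar{\xx}^{(0)}$. This model is $\mathbf{0}$ in~\cite{zhai} and arbitrary here. We write $f_0=f(\bar{\xx}^{(0)})$. Unequal initial models are treated in Section~\ref{sec:init}.

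\section{Convergence Analysis}\label{sec:analysis}
The hypotheses are those of~\cite{zhai}, in the same order.

\begin{assumption}\label{as1}
\textup{(Symmetric communication)} Links are reciprocal: $p_{ij}=p_{ji}$ and $s_{ij}^{(t)}=s_{ji}^{(t)}$.
\end{assumption}

\begin{assumption}\label{as2}
\textup{(Independent connections)} Distinct links succeed or fail independently.
\end{assumption}

\begin{assumption}\label{as3}
\textup{(Aggregation weights)} The matrix $\mW$ is symmetric and doubly stochastic, and $\overline{\mW^2}=\E\{(\widehat{\mW}^{(t)})^2\}$ satisfies
\[
\rho\triangleq\max\{\lambda_2(\overline{\mW^2}),-\lambda_M(\overline{\mW^2})\}<1.
\]
\end{assumption}

\begin{assumption}\label{as4}
\textup{(Smoothness)} Each $f_i$ has an $\omega$-Lipschitz gradient, where $\omega>0$.
\end{assumption}

\begin{assumption}\label{as5}
\textup{(Bounded variance)} There are $\alpha,\beta\ge0$ such that, at every $\xx\in\mathbb{R}^D$,
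\begin{align*}
\E\norm{\nabla F(\xx,\xi_i)-\nabla f_i(\xx)}^2&\le\alpha^2,\quad i\in[M],\\
\frac1M\sum_{i=1}^M\norm{\nabla f_i(\xx)-\nabla f(\xx)}^2&\le\beta^2.
\end{align*}
\end{assumption}

By Assumptions~\ref{as1} and~\ref{as3}, $\widehat{\mW}^{(t)}$ is symmetric and fixes $\one$, so it commutes with $\mQ$. The symmetric matrix $\overline{\mW^2}$ also fixes $\one$. Since $\lambda_2(\overline{\mW^2})<1$, the vector $\one$ belongs to its largest eigenvalue, and hence
\begin{equation}\label{eq:gap}
\uu^\T\overline{\mW^2}\uu\le\rho\norm{\uu}^2\quad\text{whenever }\one^\T\uu=0.
\end{equation}
Assumption~\ref{as2} will not be needed. By Assumption~\ref{as4}, integrating $\nabla f$ along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
f(\yy)\le f(\xx)+\langle\nabla f(\xx),\yy-\xx\rangle+\frac{\omega}{2}\norm{\yy-\xx}^2.
\end{equation}
These facts lead to the following bound, whose proof is in Appendix~\ref{app:proof}.

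\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as5} hold and let $\lambda\omega<1-\sqrt{\rho}$. Then, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar{\xx}^{(t)})}^2
&\le\frac{2(f_0-f^*)}{\lambda T}+\frac{\lambda\omega\alpha^2}{M}\notag\\
&\quad+\left(\frac{\lambda\omega(\alpha+\beta)}{1-\sqrt{\rho}-\lambda\omega}\right)^2.\label{eq:main}
\end{align}
\end{theorem}

\begin{remark}
The first two terms in~\eqref{eq:main} form the standard bound for centralized SGD with batch size $M$. The network enters only through the third term, which is nondecreasing in $\rho$. Thus~\eqref{eq:main} supports the same design rule as~\cite{zhai}: choose $\mW$ to make $\rho$ small.
\end{remark}

The main theorem of~\cite{zhai} follows by comparing constants.\footnote{In the learning-rate condition of~\cite[Theorem~1]{zhai}, the square in $\rho(\overline{\mW^2})$ is typeset outside the bar. We read it as the quantity of Assumption~\ref{as3}, which is the one used in the bound and its proof. Otherwise the condition would not ensure $1/2-9G>0$.}

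\begin{proposition}[Theorem~1 of Zhai et al.]\label{prop:zhai}
Let Assumptions~\ref{as1}--\ref{as5} hold and let $\lambda<\frac{1-\sqrt{\rho}}{6\sqrt{M}\omega}$. Then, for every $T\ge1$,
\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\bar{\xx}^{(t)})}^2\le\frac{1}{1/2-9G}\notag\\
&\qquad\times\left(\frac{f_0-f^*}{\lambda T}+\frac{\lambda\omega\alpha^2}{2M}+\alpha^2G+9\beta^2G\right),\label{eq:zhai}
\end{align}
where $G=\frac{M\lambda^2\omega^2}{(1-\sqrt{\rho})^2-18M\lambda^2\omega^2}$.
\end{proposition}

\begin{proof}
Put $\delta=1-\sqrt{\rho}$. The condition on $\lambda$ gives $\delta-\lambda\omega>5\delta/6$ and $M\lambda^2\omega^2/\delta^2\le G<1/18$. By the Cauchy--Schwarz inequality, $(\alpha+\beta)^2\le\frac{10}{9}(\alpha^2+9\beta^2)$. Hence Theorem~\ref{thm:main} applies, and its third term is at most
\[
\frac{36}{25}\cdot\frac{G}{M}\cdot\frac{10}{9}(\alpha^2+9\beta^2)
=\frac{8}{5M}(\alpha^2+9\beta^2)G.
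\]
The right-hand side of~\eqref{eq:main} is therefore at most twice the bracket in~\eqref{eq:zhai}, and $2\le1/(1/2-9G)$.
\end{proof}

\section{Comparison and Extensions}\label{sec:discussion}
Nothing in this section is used to prove Theorem~\ref{thm:main} or Proposition~\ref{prop:zhai}.

\subsection{Comparison with Existing Proofs}
The proof in~\cite{zhai} expands the error of each device over all earlier rounds and estimates products of random mixing matrices. It imports a bound on the resulting sums from~\cite{lian}. That bound contains past consensus errors and past gradient norms, and both must be absorbed after summing over time. Our argument meets only one mixing matrix. No gradient norm enters~\eqref{eq:idea}, because a vector added to every model does not change the disagreement.

The recursive proofs are shorter than the expansion. A representative one is that of~\cite{lebars}, where the gradient step precedes the averaging. Write $p=1-\rho$, and let $\Xi^{(t)}$ be the mean squared consensus error. That proof splits the square of the update by Young's inequality with weights $1+p/2$ and $1+2/p$, and splits the gradient term again. It then imposes $\lambda\omega\le p/8$ to reach a recursion of the form
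\[
\Xi^{(t+1)}\le(1-p/4)\,\Xi^{(t)}+C\lambda^2/p,
\]
where $C$ depends on the noise and the heterogeneity. Finally, it solves this recursion. Here these four steps are replaced by the triangle inequality in~\eqref{eq:idea}. Time is handled by the telescoping sum that every descent argument already uses. The learning-rate condition is not chosen in advance: it says that the coefficient of $d$ on the right of~\eqref{eq:idea} is less than one. We note that~\cite{koloskova,lebars} cover settings that we do not, such as local updates and weaker heterogeneity assumptions.

The descent half of our proof is standard, but the order of its steps matters. The appendix of~\cite{zhai} applies $\lambda\omega\le1$ before separating the noise. Its one-round inequality therefore carries the term $\lambda\alpha^2/(2M)$, whereas~\eqref{eq:zhai} requires $\lambda^2\omega\alpha^2/(2M)$. We separate the noise first, which gives the required term.

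\subsection{Unequal Initial Models}\label{sec:init}
The common initial model cannot be omitted from Proposition~\ref{prop:zhai}. Take $M=3$, $D=1$, perfect links, $\mW=(\mI+\one\one^\T)/4$, and $F(x,\xi)=1-\cos x$. Then $\omega=1$, $\rho=1/16$, and $\alpha=\beta=0$. For $\mX^{(0)}=[2\pi,2\pi,-4\pi]$, the three models and their average all minimize $f$, so the right-hand side of~\eqref{eq:zhai} is zero. However, $\mX^{(1)}=[\pi/2,\pi/2,-\pi]$ and $\bar{x}^{(2)}=-2\lambda/3$, so the left-hand side is positive for $T\ge3$.

Our proof supplies the missing term. For any deterministic $\mX^{(0)}$, put $d_0=\rms{\mX^{(0)}\mQ}$. Identity~\eqref{eq:telescope} then gives $d\le\rms{\mX^+\mQ}+d_0/\sqrt{T}$ in place of~\eqref{eq:shift}, and the other steps are unchanged. Thus~\eqref{eq:main} holds with $\alpha+\beta$ replaced by $\alpha+\beta+d_0/(\lambda\sqrt{T})$.

\subsection{Sharper Dependence on the Noise}
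In~\cite{koloskova}, the noise variance in the network term is divided by only the first power of the spectral gap. The random round yields this as well. Put $q=\sqrt{\rho}+\lambda\omega<1$. In~\eqref{eq:projected}, the noise $\mN$ has mean zero given $(\tau,\mX,\widehat{\mW})$, so its contribution is orthogonal to the rest. This and convexity of the square give
\[
d^2\le(qd+\lambda\beta)^2+\lambda^2\alpha^2
\le qd^2+\frac{\lambda^2\beta^2}{1-q}+\lambda^2\alpha^2.
\]
Hence the third term of~\eqref{eq:main} can be replaced by
\[
\lambda^2\omega^2\left(\frac{\alpha^2}{1-q}+\frac{\beta^2}{(1-q)^2}\right).
\]

\section{Conclusions}\label{sec:conclusions}
We proved the DFL convergence bound of~\cite{zhai} by analyzing a single random round. At that round, the disagreement between the devices obeys one linear inequality, and their average takes one biased SGD step. Together these give a smaller bound over a wider range of learning rates, without requiring the links to be independent.

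\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
The gradients grow at most linearly and the noise has bounded variance, so every iterate is square integrable and all expectations below are finite.

\textit{1) A random round.} Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, independently of the training process. We omit the superscript $(\tau)$ and write $+$ for $(\tau+1)$. Given $(\tau,\mX)$, the variables $\widehat{\mW},\xi_1,\dots,\xi_M$ are independent and keep their original distributions. Put
\[
\vg=\nabla f(\bar{\xx}),\qquad d=\rms{\mX\mQ}.
\]
The left-hand side of~\eqref{eq:main} is $\E\norm{\vg}^2$. For a function $\phi$ of the models, averaging over $\tau$ telescopes:
\begin{equation}\label{eq:telescope}
\E\big[\phi(\mX^+)-\phi(\mX)\big]=\frac1T\,\E\big[\phi(\mX^{(T)})-\phi(\mX^{(0)})\big].
\end{equation}
We take $\phi(\mZ)=\norm{\mZ\mQ}^2$, which vanishes at $\mX^{(0)}$, and then $\phi(\mZ)=f(\bar{\mathbf{z}})$. This gives
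\begin{align}
d&\le\rms{\mX^+\mQ},\label{eq:shift}\\
(f^*-f_0)/T&\le\E\big[f(\bar{\xx}^+)-f(\bar{\xx})\big].\label{eq:drop}
\end{align}
Write $\nabla F(\xx_i,\xi_i)=\vg+\vb_i+\vr_i+\vn_i$. The three error terms, and the bounds that Assumptions~\ref{as4} and~\ref{as5} give for the matrices with these columns, are
\begin{align*}
\vb_i&=\nabla f_i(\bar{\xx})-\nabla f(\bar{\xx}),&\rms{\mB}&\le\beta,\\
\vr_i&=\nabla f_i(\xx_i)-\nabla f_i(\bar{\xx}),&\rms{\mR}&\le\omega d,\\
\vn_i&=\nabla F(\xx_i,\xi_i)-\nabla f_i(\xx_i),&\rms{\mN}&\le\alpha.
\end{align*}

\textit{2) The disagreement.} Multiply~\eqref{eq:update} on the right by $\mQ$. Since $\widehat{\mW}\mQ=\mQ\widehat{\mW}$ and $\vg\one^\T\mQ=\mathbf{0}$,
\begin{equation}\label{eq:projected}
\mX^+\mQ=\mX\mQ\widehat{\mW}-\lambda(\mB+\mR+\mN)\mQ.
\end{equation}
The rows of $\mX\mQ$ are orthogonal to $\one$, so~\eqref{eq:gap} gives
\[
\rms{\mX\mQ\widehat{\mW}}^2=\frac1M\,\E\Tr\big(\mX\mQ\overline{\mW^2}\mQ\mX^\T\big)\le\rho d^2.
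\]
By~\eqref{eq:shift} and the triangle inequality, $d\le\sqrt{\rho}\,d+\lambda(\beta+\omega d+\alpha)$. That is,
\begin{equation}\label{eq:d}
d\le\frac{\lambda(\alpha+\beta)}{1-\sqrt{\rho}-\lambda\omega}.
\end{equation}

\textit{3) The average.} Multiply~\eqref{eq:update} on the right by $\one/M$. Since $\widehat{\mW}\one=\one$ and $\bar{\vb}=\mathbf{0}$,
\[
\bar{\xx}^+=\bar{\xx}-\lambda(\vg+\bar{\vr}+\bar{\vn}).
\]
Given $(\tau,\mX)$, the vectors $\vg$ and $\bar{\vr}$ are fixed, and the $\vn_i$ are independent with mean zero. Hence $\E\norm{\bar{\vn}}^2\le\alpha^2/M$, and cross terms with $\bar{\vn}$ vanish in expectation. By~\eqref{eq:drop} and~\eqref{eq:smooth},
\begin{align*}
&\frac{2(f^*-f_0)}{\lambda T}\\
&\quad\le-2\,\E\langle\vg,\vg+\bar{\vr}\rangle+\lambda\omega\,\E\norm{\vg+\bar{\vr}}^2+\frac{\lambda\omega\alpha^2}{M}\\
&\quad\overset{(a)}{\le}\E\norm{\bar{\vr}}^2-\E\norm{\vg}^2+\frac{\lambda\omega\alpha^2}{M},
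\end{align*}
where $(a)$ uses $\lambda\omega\le1$ in the middle term and expands the square. Finally, $\E\norm{\bar{\vr}}^2\le\rms{\mR}^2\le\omega^2d^2$ by Jensen's inequality. Substituting~\eqref{eq:d} gives~\eqref{eq:main}.\hfill$\square$

\end{document}
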